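# How Many Frequencies Does a Sketch Need to Learn a Rare Class?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Fourier sketch replaces a dataset with a few values of its empirical characteristic function. This paper determines how many samples this compression wastes when a mixture is unbalanced. Consider two Gaussian classes with dynamic range $\kappa$ at distance $\delta\sqrt{\ln\kappa}$, sketched on a uniform grid with $\nu\ln\kappa$ frequencies per axis. In the worst orientation, the local minimax sample complexity is shown to be $\kappa^{\alpha^\star(\delta,\nu)+o(1)}$. The exponent is explicit, and decreases with $\nu$ from $2$ to the exponent of the raw data. The converse holds for every decoder and, under mild size conditions, for every choice of frequencies. In particular, $\frac23\ln\kappa$ is the exact threshold at which the grid matches the exponent of the raw data at all separations. The proof rests on a sharp inequality: $N$ frequencies never give a larger signal-to-noise ratio for a Gaussian shift than the first $N$ moments.**

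## I. Introduction

In anomaly detection and in the search for rare populations, the class of interest is the lightest one. A well-separated class of weight $1/\kappa$ becomes visible in the raw data after about $\kappa$ samples.

*Sketching* [2] discards the data and keeps their empirical characteristic function (ECF) on a finite set of frequencies. Gabet and Ferreira Da Costa [1] sample the ECF on a uniform grid and fit it by preconditioned gradient descent, with unbalanced weights in mind. Their convergence theorem assumes infinitely many samples. For $m$ samples, they bound the noise of the sketch at the scale $m^{-1/2}$. The restricted isometry theory of sketching [3], [4] works at the same scale, with sketch sizes that do not depend on the weights. Such bounds resolve a class of weight $1/\kappa$ only when $m\gtrsim\kappa^2$.

Is the gap between $\kappa$ and $\kappa^2$ due to the analysis, or has the sketch lost the information? If it has, how many frequencies bring it back?

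### A. Contributions and Organization of the Paper

We show that the loss is real and compute its exponent for Gaussian classes. A sketch of size $o(\ln\kappa)$ needs $\kappa^{2-o(1)}$ samples, even if it is stored with infinite precision. At size $\nu\ln\kappa$ the exponent drops continuously with $\nu$, and it reaches that of the raw data at a finite value of $\nu$. In dimension one, the grid of [1] has the best exponent among all admissible frequency sets of its size.

Section II presents the problem and a decoder. Section III states the main results, which are proved in Sections IV to VI. Section VII concludes.

### B. Notation and Definitions

The dimension $d$ is fixed, $\kappa\to\infty$, and $L=\ln\kappa$. The positive constants $c,C$ do not depend on $\kappa$, and *w.h.p.* means with probability tending to one. The standard Gaussian densities on $\mathbb R^d$ and $\mathbb R$ are $g$ and $\varphi$, and $\|\cdot\|_g$, $\|\cdot\|_\varphi$ are their $L^2$ norms. The Hermite polynomials $h_k$ are orthonormal for $\varphi$. We write $\mathcal T_N$ for the set of sums $\sum_{j=1}^Nc_je^{i\omega_js}$ with $c_j\in\mathbb C$ and $\omega_j\in\mathbb R$.

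## II. Sketched Learning of a Rare Class

### A. Problem Formulation

Fix $\alpha,\delta>0$ and a unit vector $\boldsymbol v$. The data are $m=\lceil\kappa^\alpha\rceil$ independent samples $\boldsymbol x_1,\dots,\boldsymbol x_m$ from
$$\mu(\boldsymbol\theta)=(1-a)\,g(\cdot-\boldsymbol\tau_1)+a\,g(\cdot-\boldsymbol\tau_2),$$
where $\boldsymbol\theta=(a,\boldsymbol\tau_1,\boldsymbol\tau_2)$ belongs to
$$\Theta=\left\{\tfrac12\le\kappa a\le2,\ \ \|\boldsymbol\tau_1\|\le1,\ \ \|\boldsymbol\tau_2-\delta\sqrt L\,\boldsymbol v\|\le1\right\}.$$
The sketch on a finite set $\Omega\subset\mathbb R^d$ is
$$\Phi(\boldsymbol u)=\frac1m\sum_{j=1}^me^{-2i\pi\langle\boldsymbol u,\boldsymbol x_j\rangle},\qquad\boldsymbol u\in\Omega .$$
The grid of [1] is $\Omega_N=\{-\frac nN,\dots,\frac nN\}^d$, with $N=2n+1$.

A *decoder* is any function of the sketch. It may depend on $\Theta$, which plays the role of the initial point in the local theory of [1].

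For a fixed model, ECF estimators approach full efficiency as the grid grows [5]. This does not say how the grid must grow with $\kappa$. For raw data, the detection boundary is due to Ingster [6] and to Donoho and Jin [7], and estimation of the weight is treated in [8]. A quadratic cost for rare signals was recently shown for memory-limited algorithms in high dimension [9]. That model counts bits, whereas a sketch holds exact real numbers.

### B. Learning with Hermite Moments

For $x\in\mathbb R$, let $I_x$ be the polynomial of degree less than $N$ that interpolates $\omega\mapsto e^{i\omega x}$ at the nodes $2\pi l/N$, $|l|\le n$. Set $q_j(x)=i^{-j}I_x^{(j)}(0)$.

Given a real polynomial $R$ on $\mathbb R^d$, form $R^\Omega$ by replacing each monomial $\prod_lx_l^{j_l}$ with $\prod_lq_{j_l}(x_l)$. Then
$$\langle R\rangle=\operatorname{Re}\frac1m\sum_jR^\Omega(\boldsymbol x_j)$$
is a linear function of the sketch on $\Omega_N$.

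Let $\alpha>1$, and write $s=\langle\boldsymbol x,\boldsymbol v\rangle$ and $b=\delta+\sqrt{2(\alpha-1)}$. The decoder uses
$$P(s)=h_k(s)\Big(b-\frac{s-1}{\sqrt L}\Big)^{\ell}.\tag{1}$$
The first factor amplifies the rare class. The second keeps the few most extreme rare samples from dominating the average. For an interval $J$, define
$$Z(\sigma)=\int_JP(s)\varphi(s-\sigma)\,ds,\qquad\mathcal M(\sigma)=\frac1{Z(\sigma)}\int_JsP(s)\varphi(s-\sigma)\,ds .$$
The values of $k$, $\ell$ and $J$ are set in Section IV.

**Algorithm 1** Damped Hermite decoder

1. $\widehat{\boldsymbol\tau}_1\leftarrow\langle\boldsymbol x\rangle$, $\ T\leftarrow\langle P(s)\rangle$, $\ \boldsymbol z\leftarrow\langle P(s)\boldsymbol x\rangle/T$.
2. Let $\widehat\sigma$ minimize $|\mathcal M(\sigma)-\langle\boldsymbol z,\boldsymbol v\rangle|$ over $|\sigma-\delta\sqrt L|\le1$.
3. $\widehat{\boldsymbol\tau}_2\leftarrow\widehat\sigma\boldsymbol v+(\boldsymbol I-\boldsymbol v\boldsymbol v^\top)\boldsymbol z$, $\ \widehat a\leftarrow T/Z(\widehat\sigma)$.
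4. **Return** $(\widehat a,\widehat{\boldsymbol\tau}_1,\widehat{\boldsymbol\tau}_2)$.

## III. Analysis of the Sample Complexity

### A. Metrics of Analysis

As in [1], the error on the weight is relative:
$$\operatorname{err}=\max\left\{|\widehat a/a-1|,\ \|\widehat{\boldsymbol\tau}_1-\boldsymbol\tau_1\|,\ \|\widehat{\boldsymbol\tau}_2-\boldsymbol\tau_2\|\right\}.$$
For $\nu>0$, define
$$F_\nu(y)=\frac{y^2}2-\int_0^{|y|}\sqrt{(s^2-4\nu)_+}\,ds=\min_{0<\rho\le1}\left\{\frac{\rho y^2}{1+\rho}-\nu\ln\rho\right\}.\tag{2}$$
To check the second form, note that the minimizer is $\rho=1$ if $|y|\le2\sqrt\nu$. Otherwise it solves $|y|=\sqrt\nu(\rho^{1/2}+\rho^{-1/2})$, and both forms have derivative $2\sqrt{\nu\rho}$ in $|y|$.

The function $F_\nu$ increases with $|y|$, is continuous and nondecreasing in $\nu$, and satisfies $F_{\nu L}(y\sqrt L)=LF_\nu(y)$. Moreover, $F_\nu(y)-y^2/2$ is concave. The *sample exponent* is
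$$\boxed{\ \alpha^\star(\delta,\nu)=\min_{t\ge0}\ \max\left\{1+\frac{t^2}2,\ \ 2+t^2-F_\nu(\delta+t)\right\}\ }\tag{3}$$
and lies in $[1,2]$. The first term ensures that some rare samples reach $(\delta+t)\sqrt L$. The second ensures that they move the sketch by more than the fluctuations of the heavy class.

### B. Asymptotic Guarantees

**Theorem 1 (Achievability).** *If $\alpha>\alpha^\star(\delta,\nu)$ and $N\ge\nu L$, then Algorithm 1 on the grid $\Omega_N$ satisfies $\operatorname{err}\le\kappa^{-c}$ w.h.p., uniformly over $\Theta$.*

The converse covers a much larger family of sketches.

**Definition 1 (Admissible frequencies).** A set $\Omega=\Omega(\kappa)$ with $0\in\Omega=-\Omega$ is *$\nu$-admissible* if

- $|\Omega|\le\kappa^{o(1)}$ and $\max_{\boldsymbol u\in\Omega}\|\boldsymbol u\|\le\exp(\kappa^{o(1)})$;
- $\langle\boldsymbol u,\boldsymbol v\rangle$ takes at most $(\nu+o(1))L$ values on $\Omega$.

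Symmetry is only a counting convention, since $\Phi(-\boldsymbol u)=\overline{\Phi(\boldsymbol u)}$. The sketch then consists of $|\Omega|-1$ real numbers. The second condition holds whenever $|\Omega|\le\nu L$. It also holds for $\Omega_N$ when $N\sim\nu L$ and $\boldsymbol v$ is a coordinate axis.

**Theorem 2 (Converse).** *Let $\alpha<\alpha^\star(\delta,\nu)$ and let $\Omega$ be $\nu$-admissible. The total variation distance between the laws of the sketch under $\mu(\boldsymbol\theta)$ and under $g(\cdot-\boldsymbol\tau_1)$ tends to zero, uniformly over $\Theta$. Consequently, every decoder satisfies*
$$\liminf_{\kappa\to\infty}\ \sup_{\boldsymbol\theta\in\Theta}\ \mathbb P\left(\operatorname{err}>\tfrac12\right)\ge\tfrac12 .$$

### C. Scaling Law of the Sketch Size

For $\nu\le\delta^2$, the second term in (3) is smallest at $t=\nu/\delta$. Hence
$$\alpha^\star(\delta,\nu)\ge2-\nu\ln(e\delta^2/\nu),$$
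with equality when the right side is at least $1+\nu^2/(2\delta^2)$. Letting $\nu\to0$ shows that admissible sketches of size $o(\ln\kappa)$ need $\kappa^{2-o(1)}$ samples. For $\delta^2=2$, the exponent is about $1.60$ at $\nu=0.1$, about $1.23$ at $\nu=0.25$, and $1$ at $\nu=0.5$.

Setting $F_\infty(y)=y^2/2$ in (3) gives
$$\alpha^\star(\delta,\infty)=\begin{cases}2-\delta^2,&\delta^2\le\frac23,\\ (2+\delta^2)^2/(8\delta^2),&\frac23\le\delta^2\le2,\\ 1,&\delta^2\ge2.\end{cases}$$
This is the boundary of [6], [7], below which the raw data cannot detect the rare class.

**Corollary 1 (Lossless sketch size).** *We have $\alpha^\star(\delta,\nu)=\alpha^\star(\delta,\infty)$ if and only if $\nu\ge\nu_c(\delta)$, where*
$$\nu_c(\delta)=\begin{cases}\delta^2,&\delta^2\le\frac23,\\ (2+\delta^2)^2/(16\delta^2),&\frac23\le\delta^2\le2,\\ \text{the root }\nu\text{ of }F_\nu(\delta)=1,&\delta^2>2.\end{cases}$$
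*In particular, $\max_\delta\nu_c(\delta)=\frac23$.*

*Proof.* For $\nu=\infty$, the objective in (3) is strictly convex, with minimizer $t_\infty=\min\{\delta,(1/\delta-\delta/2)_+\}$. Since $F_\nu\le F_\infty$, the two exponents agree exactly when the two objectives agree at $t_\infty$. If $\delta^2\le2$, the second term is active there, and the condition is $2\sqrt\nu\ge\delta+t_\infty$. If $\delta^2>2$, then $t_\infty=0$ and the condition is $F_\nu(\delta)\ge1$, which already holds at $\nu=\frac12$. ∎

*Remark 1 (Total size).* The full grid is not needed, even if the frequencies are chosen without knowing $\boldsymbol v$. Place an $N$-point grid on each line of a fixed, sufficiently fine net of directions. Then apply Theorem 1 in dimension one along $d$ linearly independent directions of the net close to $\boldsymbol v$. Since $\alpha^\star$ is continuous in $\delta$, any $\alpha>\alpha^\star(\delta,\nu)$ is achieved with $O(\ln\kappa)$ frequencies in total.

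### B. is complemented by an Extremal Inequality

The following result is what makes the converse uniform in the frequencies.

**Theorem 3 (Moments are extremal).** *For all $f\in\mathcal T_N$ and $y\in\mathbb R$,*
$$\Big|\int f(s)\varphi(s-y)\,ds\Big|^2\le\|f\|_\varphi^2\sum_{k=0}^{N-1}\frac{y^{2k}}{k!},\tag{4}$$
*and the constant is the best possible. Moreover,*
$$|f(y)|^2\le6N^3e^{F_N(y)}\|f\|_\varphi^2 .\tag{5}$$

Erdélyi, Musco and Musco [10] proved that $|f(y)|^2\varphi(y)/\|f\|_\varphi^2$ decays beyond $|y|=6\sqrt{2N}$. Inequality (5) gives the exact edge $2\sqrt N$ and the exact exponential rate, both of which enter (3). Zhang [11] obtained an exact extrapolation bound for a one-sided exponential weight, where Laguerre polynomials are extremal.

## IV. Proof of Theorem 1

We first show that the grid determines the empirical moments.

**Lemma 1 (Moments from the grid).** *Let $N\ge\nu L$, and let $R$ have degree at most $\nu''L$ for a fixed $\nu''<\nu$. If the coefficients of $R(\sqrt L\,\cdot)$ are $e^{O(L)}$, then $|R-R^\Omega|\le e^{-cL\ln L}$ on the ball $\|\boldsymbol x\|\le C\sqrt L$.*

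*Proof.* By Rolle's theorem, the real and imaginary parts of $\partial_\omega^j(e^{i\omega x}-I_x(\omega))$ each have $N-j$ zeros in $[-\pi,\pi]$. Their derivatives of order $N-j$ are bounded by $|x|^N$. Since $N-j\ge(\nu-\nu'')L$, the interpolation remainder formula gives
$$|x^j-q_j(x)|\le2|x|^j\frac{(\pi|x|)^{N-j}}{(N-j)!}\le(C\sqrt L)^je^{-cL\ln L}.$$
Multiply over the coordinates and sum over the $L^{O(1)}$ monomials. ∎

### A. Choice of the Parameters

Choose $t\ge0$ at which both terms in (3) are below $\alpha$. Both are nondecreasing for $t\ge\delta$, so we may take $t\le\delta$. Then $\bar y=\delta+t$ satisfies $\bar y<b$ and $\bar y\le2\delta$.

The value $F_\nu(\bar y)$ does not change if $\nu$ is replaced by $\min\{\nu,\bar y^2/4\}$. By continuity, there is $0<\nu'<\min\{\nu,\bar y^2/4\}$ such that
$$G(y)=\tfrac12F_{\nu'}(y)-\tfrac12(y-\delta)^2$$
satisfies $G(\bar y)>1-\alpha/2$.

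The function $G$ is strongly concave, with $G'(\delta)>0$ and $G'(2\sqrt{\nu'})=\delta-\sqrt{\nu'}>0$. Its maximizer on $(-\infty,b]$ therefore exceeds $y_-=\max\{\delta,2\sqrt{\nu'}\}$.

Let $y_\eta$ be the maximizer and $\Gamma$ the maximum of $G(y)+\eta\ln(b-y)$ on $y<b$. As $\eta\to0$, they converge to the maximizer and the maximum of $G$ on $(-\infty,b]$. With $C_0=\ln(b+1+2\sqrt\nu)$, we can thus fix $0<\eta<\min\{\nu',\nu-\nu'\}$ such that
$$y_-<y_\eta<b,\qquad\Gamma-1>C_0\eta-\alpha/2.\tag{6}$$
Set $k=\lfloor\nu'L\rfloor$, $\ell=\lfloor\eta L\rfloor$ and $J=\sqrt L\,J_0$, where $J_0\subset(y_-,b)$ is a compact interval with $y_\eta$ in its interior.

We have $|h_k(y\sqrt L)|\le\kappa^{F_{\nu'}(y)/2+o(1)}$ uniformly for bounded $y$. This follows from (5), since $h_k$ is a limit of elements of $\mathcal T_{k+1}$. On compact subsets of $(2\sqrt{\nu'},\infty)$, the Plancherel–Rotach formula [12, Theorem 8.22.9] gives $h_k(y\sqrt L)=\kappa^{F_{\nu'}(y)/2+o(1)}$. Hence $P>0$ on $J$ and, uniformly for $|\sigma-\delta\sqrt L|\le1$,
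$$Z(\sigma)=\kappa^{\Gamma+o(1)},\qquad\max_{s\in J}P(s)\varphi(s-\sigma)=\kappa^{\Gamma+o(1)}.\tag{7}$$
By strict concavity, we also have
$$|P(s)|\varphi(s-\sigma)\le\kappa^{\Gamma-c}\quad\text{on }[-C\sqrt L,\ b\sqrt L+1]\setminus J.\tag{8}$$

### B. Concentration of the Statistics

Let $\sigma=\langle\boldsymbol\tau_2,\boldsymbol v\rangle$, and let $R$ be one of $P(s),P(s)x_1,\dots,P(s)x_d$. W.h.p., all samples have norm at most $C\sqrt L$. W.h.p., all rare samples also satisfy $s\le b\sqrt L+1$, because each one violates this with probability $o(\kappa^{1-\alpha})$.

The polynomial $\sqrt{k!}\,h_k$ is monic with zeros in $[-2\sqrt k,2\sqrt k]$, and $L^k/k!\le e^L$. Lemma 1 therefore applies, and $\langle R\rangle$ equals the empirical mean of $R$ up to $e^{-cL\ln L}$. We split this mean into three parts.

*Heavy samples.* On polynomials of degree at most $j$, multiplication by a coordinate has norm at most $2\sqrt{j+1}$ in $L^2(g)$. A unit directional derivative has norm at most $\sqrt j$. The first fact gives $\|R\|_g\le\kappa^{C_0\eta+o(1)}$. The second, with Taylor's formula, gives $\|R(\cdot+\boldsymbol\tau_1)\|_g\le e^{\sqrt{\nu L}}\|R\|_g$.

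Next, $R$ is orthogonal to all polynomials of degree below $k-\ell-1$. The degree-$j$ Hermite component of $g(\cdot-\boldsymbol\tau_1)/g$ has squared norm at most $1/j!$. So the mean of $R$ under the heavy class is $O(e^{-cL\ln L})$. The heavy contribution thus has root mean square at most $\kappa^{C_0\eta-\alpha/2+o(1)}$. By (6) and (7), it is at most $\kappa^{-c}aZ(\sigma)$ in absolute value w.h.p.

*Rare samples with $s\notin J$.* By (8) and Markov's inequality, they also contribute at most $\kappa^{-c}aZ(\sigma)$ w.h.p.

*Rare samples with $s\in J$.* By (7), the variance of their contribution is at most
$$\frac am\,\kappa^{2\Gamma+\max_{J_0}(y-\delta)^2/2+o(1)}\le\kappa^{-c}\big(aZ(\sigma)\big)^2,$$
since $(y-\delta)^2/2<\alpha-1$ on $J_0$.

The last part has mean $aZ(\sigma)$ for $P(s)$, and mean $aZ(\sigma)[\mathcal M(\sigma)\boldsymbol v+(\boldsymbol I-\boldsymbol v\boldsymbol v^\top)\boldsymbol\tau_2]$ for $P(s)\boldsymbol x$. Therefore, w.h.p.,
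$$T=aZ(\sigma)\big(1+O(\kappa^{-c})\big),\qquad\boldsymbol z=\mathcal M(\sigma)\boldsymbol v+(\boldsymbol I-\boldsymbol v\boldsymbol v^\top)\boldsymbol\tau_2+O(\kappa^{-c}).\tag{9}$$

### C. End of the Proof

The derivative $\mathcal M'(\sigma)$ is the variance of the density $P\varphi(\cdot-\sigma)/Z(\sigma)$ on $J$. This density is at most $\kappa^{o(1)}$ by (7), so $\mathcal M'\ge\kappa^{-o(1)}$ on the whole search interval. Then (9) gives $|\widehat\sigma-\sigma|\le\kappa^{-c}$, and hence the claim for $\widehat{\boldsymbol\tau}_2$. Since $(\ln Z)'=O(\sqrt L)$, it also gives the claim for $\widehat a$. Finally, the sample mean is at expected distance $O(m^{-1/2}+a\sqrt L)$ from $\boldsymbol\tau_1$, and Lemma 1 transfers this to $\widehat{\boldsymbol\tau}_1$. ∎

## V. Proof of Theorem 2

A small signal-to-noise ratio is not enough for a converse, because a decoder could exploit the fine structure of an exact sketch. We show that the heavy samples smooth this structure out.

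### A. Decomposition of the Sketch

If $\alpha<1$, there is w.h.p. no rare sample. So assume $\alpha\ge1$, and set $\varepsilon=(\alpha^\star-\alpha)/7\le\frac17$. Translating the data multiplies the sketch by fixed phases. After a rotation, we may therefore assume that $\boldsymbol\tau_1=0$, that $\boldsymbol v$ is the first basis vector, and that $\|\boldsymbol\tau_2-\delta\sqrt L\,\boldsymbol v\|\le2$.

Let $\mathcal V$ be the space of real trigonometric sums $p$ with frequencies in $\Omega$ and $p(0)=0$. Its dimension is $M=|\Omega|-1$, which we may assume positive. The sketch is equivalent to the linear form $p\mapsto\sum_jp(\boldsymbol x_j)$ on $\mathcal V$.

Let $\mathcal B$ be the ball $\|\boldsymbol x\|^2\le(2\alpha-6\varepsilon)L$, and let $Q$ range over the $O(L^{d/2})$ unit lattice cubes that meet it. Put $g_Q=\min_Qg$ and $m_Q=\lfloor mg_Q/4\rfloor$. For $\boldsymbol x\in Q$,
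$$m_Q=\kappa^{\alpha+o(1)}e^{-\|\boldsymbol x\|^2/2}\ge\kappa^{3\varepsilon-o(1)}.\tag{10}$$

We couple the two models by giving each sample an independent label.

- With probability $a$, it is *rare*. It equals $\boldsymbol x_j\sim g$ in the null model and $\boldsymbol x_j'\sim g(\cdot-\boldsymbol\tau_2)$ in the mixture.
- With probability $g_Q/2$, it has label $Q$. It is uniform on $Q$ and shared by both models.
- Otherwise it is shared by both models, with density proportional to $(1-a)g-\sum_Q\frac12g_Q\mathbb 1_Q\ge0$.

By (10), w.h.p. every label $Q$ occurs at least $m_Q$ times. Condition on the labels, and on all samples except the first $m_Q$ of each label $Q$. Up to a common translation, the two sketches are then $U$ and $U+D$, where
$$U(p)=\sum_Q\sum_{j\le m_Q}p(\boldsymbol\xi_{Q,j}),\qquad D(p)=\sum_{j\text{ rare}}\big(p(\boldsymbol x_j')-p(\boldsymbol x_j)\big).$$
Here the $\boldsymbol\xi_{Q,j}$ are independent and uniform on $Q$, and $D$ is fixed. We equip $\mathcal V$ with the norm
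$$\|p\|_*=\max_Q\sqrt{m_Q}\,\operatorname{osc}_Qp,\qquad\operatorname{osc}_Qp=\max_Qp-\min_Qp.$$

### B. Smoothing by the Heavy Class

We use three known inequalities for a nonzero $f\in\mathcal T_n$ with frequencies bounded by $W$. Norms and measures are taken on $[0,1]$, and $0<\lambda\le1$:
$$\|f\|_\infty\le\frac{\pi n}2\|f\|_2,\tag{11a}$$
$$\|f'\|_\infty\le Cn^3(1+W)\|f\|_\infty,\tag{11b}$$
$$\big|\{|f|\le\lambda\|f\|_\infty\}\big|\le C\lambda^{1/n}.\tag{11c}$$
The first two follow from [13, Theorems 2.3 and 5.2]. The third is the Turán–Nazarov inequality [14].

**Lemma 2 (Oscillatory integrals).** *There is $1\le A\le\kappa^{o(1)}$ with the following property. For every $p\in\mathcal V$ and every $Q$, the quantities $\chi_Q=\int_Qe^{ip}$ and $\beta=\operatorname{osc}_Qp$ satisfy*
$$|\chi_Q|\le e^{-\min\{1,\beta^2\}/A},\qquad|\chi_Q|\le e^A\beta^{-1/A}.$$

*Proof.* Halve the segment that joins a minimizer and a maximizer of $p$ on $Q$. On one half, $p$ changes by at least $\beta/2$. Shrinking this displacement continuously gives a vector $\boldsymbol h$ with $\|\boldsymbol h\|_\infty\le\frac12$ such that $q=p(\cdot+\boldsymbol h)-p$ satisfies
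$$\sup_{Q'}|q|=\min\{1,\beta/2\},\qquad Q'=Q\cap(Q-\boldsymbol h).$$
The box $Q'$ has sides at least $\frac12$, and $q$ has frequencies in $\Omega$. Applying (11a) in each variable,
$$c\,|\Omega|^{-2d}\min\{1,\beta^2\}\le\frac14\int_{Q'}q^2\le\int_{Q'}|e^{ip(\cdot+\boldsymbol h)}-e^{ip}|^2\le4\int_Q|e^{ip}-\chi_Q|^2=4(1-|\chi_Q|^2).$$
This proves the first bound.

The second bound is trivial for $\beta\le d$ once $A\ge d$. Otherwise, some coordinate $l$ has $H=\sup_Q|\partial_lp|\ge\beta/d\ge1$. By (11b), $\sup_Q|\partial_l^2p|\le KH$ with $K\le\exp(\kappa^{o(1)})$. Start from a maximizer of $|\partial_lp|$ and apply (11c) to one coordinate at a time, with $\lambda=H^{-1/(6d)}$. This shows that
$$E=\{\boldsymbol x\in Q:|\partial_lp(\boldsymbol x)|\le H^{5/6}\}$$
has measure at most $CH^{-1/(6d|\Omega|)}$.

Cut each line of $Q$ in direction $l$ into $\lceil H^{2/3}\rceil$ equal segments. On a segment not contained in $E$, replace $p$ by its tangent at a point outside $E$. The error is at most $KH^{-1/3}$, and the exponential of the linear phase has average at most $4H^{-1/6}$ in modulus. Hence
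$$|\chi_Q|\le KH^{-1/3}+4H^{-1/6}+CH^{-1/(6d|\Omega|)},$$
which gives the second bound. ∎

**Lemma 3 (Insensitivity to shifts).** *The total variation distance between $U$ and $U+D$ tends to zero, uniformly over fixed linear forms $D$ with $|D(p)|\le\kappa^{-2\varepsilon}\|p\|_*$ on $\mathcal V$.*

*Proof.* Let $\Lambda=\kappa^\varepsilon$ and $\chi(p)=\mathbb Ee^{iU(p)}=\prod_Q\chi_Q^{m_Q}$. Suppose that $\|p\|_*\ge\Lambda$, and take a cube $Q$ that attains the norm. By (10), $m_Q\min\{1,\beta^2\}\ge\Lambda^2$ and $m_Q/2\ge A(M+1)$ for large $\kappa$. Also $\beta\ge\|p\|_*/\sqrt m$. Lemma 2 yields
$$|\chi(p)|\le|\chi_Q|^{m_Q/2}|\chi_Q|^{A(M+1)}\le e^{-\Lambda^2/(2A)}\Big(\frac{e^{A^2}\sqrt m}{\|p\|_*}\Big)^{M+1}\le\frac{e^{-\Lambda}}{\|p\|_*^{M+1}}.$$

By John's theorem, there is a Euclidean norm with $|p|\le\|p\|_*\le\sqrt M|p|$. Use it to identify $\mathcal V$ and its dual with $\mathbb R^M$. The areas of unit spheres are bounded over all dimensions, so
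$$\int_{|p|\ge\Lambda}|\chi(p)|\,dp\le Ce^{-\Lambda}.\tag{12}$$
Thus $U$ has a continuous density $\phi$. Since $|U(p)-\mathbb EU(p)|\le m\|p\|_*$, this density is supported in a ball of radius $m\sqrt M$, whose volume is at most $\exp(\kappa^{o(1)})$.

Fix a Schwartz function $\psi$ on $\mathbb R$ such that $\int\psi(t)e^{i\omega t}dt$ lies in $[0,1]$ and equals $1$ for $|\omega|\le1$. For $D\ne0$, set
$$\phi_\Lambda(\boldsymbol z)=\int\phi\Big(\boldsymbol z-\frac{tD}{\Lambda|D|}\Big)\psi(t)\,dt .$$
The Fourier transforms of $\phi$ and $\phi_\Lambda$ agree on $|p|\le\Lambda$, so (12) gives $\|\phi-\phi_\Lambda\|_\infty\le Ce^{-\Lambda}$. Translating $\phi_\Lambda$ by $D$ amounts to translating $\psi$ by $\Lambda|D|$. Integrating over the supports of $\phi$ and $\phi(\cdot-D)$, we obtain
$$\|\phi(\cdot-D)-\phi\|_1\le\Lambda|D|\,\|\psi'\|_1+Ce^{-\Lambda}\exp(\kappa^{o(1)}).$$
Since $|D|\le\sqrt M\kappa^{-2\varepsilon}$, both terms tend to zero. ∎

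### C. Bound on the Contribution of a Rare Sample

Let $\Psi(\boldsymbol x)=\sup\{|p(\boldsymbol x)|:\|p\|_*\le1\}$. Write $\boldsymbol x=\sqrt L\,(y,\boldsymbol w)$ with $y\in\mathbb R$.

For $\boldsymbol x\in\mathcal B$, the segment $[0,\boldsymbol x]$ meets $O(\sqrt L)$ cubes, each of which contains a point of norm at most $\|\boldsymbol x\|$. Summing the oscillations and using (10),
$$\Psi(\boldsymbol x)^2\le\kappa^{-\alpha+y^2/2+\|\boldsymbol w\|^2/2+o(1)}\qquad\text{on }\mathcal B.\tag{13}$$

We now extrapolate along $\boldsymbol v$. Put $y_1=\sqrt{4\nu+2\varepsilon}$, and suppose that $y_1^2+\|\boldsymbol w\|^2\le2\alpha-6\varepsilon$. For $\|p\|_*\le1$, admissibility shows that $f(s)=p(s,\sqrt L\boldsymbol w)$ belongs to $\mathcal T_N$ with $N=(\nu+o(1))L$. Since $y_1>2\sqrt\nu$, inequality (5) gives, for large $\kappa$,
$$\int_{|s|>y_1\sqrt L}|f|^2\varphi\le6N^3\|f\|_\varphi^2\int_{|s|>y_1\sqrt L}e^{F_N(s)-s^2/2}\,ds\le\tfrac12\|f\|_\varphi^2 .$$
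The rest of the line lies in $\mathcal B$, so (13) gives $\|f\|_\varphi^2\le\kappa^{-\alpha+\|\boldsymbol w\|^2/2+o(1)}$. A second use of (5) shows that, for such $\boldsymbol w$ and bounded $y$,
$$\Psi(\boldsymbol x)^2\le\kappa^{-\alpha+F_\nu(y)+\|\boldsymbol w\|^2/2+o(1)}.\tag{14}$$

Write $t=y-\delta$, and let $\mathcal B'$ be the ball $t^2+\|\boldsymbol w\|^2\le2(\alpha-1+\varepsilon)$. On $\mathcal B'$ we have $1+t^2/2<\alpha^\star$. The second term of (3), evaluated at $|t|$, is therefore at least $\alpha^\star$, so that
$$F_\nu(y)\le F_\nu(\delta+|t|)\le2+t^2-\alpha-7\varepsilon.\tag{15}$$
By (2), $\min\{y^2,y_1^2\}\le2F_\nu(y)+2\varepsilon$. Together with (15), this gives on $\mathcal B'$
$$\min\{y^2,y_1^2\}+\|\boldsymbol w\|^2\le4+2t^2+\|\boldsymbol w\|^2-2\alpha-12\varepsilon\le2\alpha-8\varepsilon .$$
Hence (13) applies if $|y|\le y_1$, and (14) applies otherwise. In both cases,
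$$\Psi(\boldsymbol x)^2\le\kappa^{-\alpha+F_\nu(y)+\|\boldsymbol w\|^2/2+\varepsilon+o(1)}.$$
Since $ma\,g(\boldsymbol x-\boldsymbol\tau_2)=\kappa^{\alpha-1-t^2/2-\|\boldsymbol w\|^2/2+o(1)}$, another use of (15) yields
$$ma\,g(\boldsymbol x-\boldsymbol\tau_2)\,\Psi(\boldsymbol x)\le\kappa^{-3\varepsilon+o(1)}\qquad\text{on }\mathcal B'.\tag{16}$$

### D. End of the Proof

By (13) and $\alpha^\star\le2$, we also have
$$ma\,g\,\Psi\le\kappa^{\alpha/2-1+o(1)}\le\kappa^{-3\varepsilon+o(1)}\qquad\text{on }\mathcal B.\tag{17}$$
Among the rare indices, the expected number with $\boldsymbol x_j'\notin\mathcal B'$ is at most $\kappa^{-\varepsilon+o(1)}$. The expected number with $\boldsymbol x_j\notin\mathcal B$ is at most $\kappa^{-1+3\varepsilon+o(1)}$. W.h.p. there is no index of either kind. Integrating (16) and (17) and applying Markov's inequality, we get w.h.p.
$$\sup_{\|p\|_*\le1}|D(p)|\le\sum_{j\text{ rare}}\big(\Psi(\boldsymbol x_j')+\Psi(\boldsymbol x_j)\big)\le\kappa^{-2\varepsilon}.$$
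Lemma 3, averaged over the conditioning, proves the total variation claim.

Finally, take two parameters with the same centroids and with weights $1/(2\kappa)$ and $2/\kappa$. The laws of their sketches are at distance $o(1)$, and no estimate has relative error at most $\frac12$ for both. This proves the bound on decoders. ∎

*Remark 2 (More classes).* The coupling only needs the rest of the mixture to dominate a fixed multiple of $g(\cdot-\boldsymbol\tau_1)$. Theorem 2 therefore extends to mixtures with arbitrary further classes, provided the first class keeps a weight bounded below. The null model is then the mixture in which the rare class is merged into the first.

## VI. Proof of Theorem 3

The idea comes from sequential nulling receivers in quantum optics [15], [16], which exclude one coherent state per detected photon. The kernel $H$ below describes the event that fewer than $N$ exclusions occur.

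### A. A Positive Kernel

Let $f=\sum_jc_je^{i\omega_js}$. Put $\lambda_j=i\omega_j$, $b_j=c_je^{-\omega_j^2/2}$ and $\widetilde f(z)=\sum_jb_je^{\lambda_jz}$. Then
$$\widetilde f(y)=\int f(s)\varphi(s-y)\,ds,\qquad\|f\|_\varphi^2=\sum_{j,l}b_j\overline{b_l}\,e^{\lambda_j\overline{\lambda_l}}.$$
For $\lambda,\zeta\in\mathbb C$, set $r_j=(\lambda-\lambda_j)\overline{(\zeta-\lambda_j)}$ and
$$H(\lambda,\zeta)=e^{\lambda\bar\zeta}\sum_{k=1}^Nr_1\cdots r_{k-1}\int_{\Sigma_k}e^{-\sum_{j\le k}t_jr_j}\,dt_1\cdots dt_{k-1},\tag{18}$$
where $\Sigma_k=\{t_j\ge0,\ t_1+\dots+t_k=1\}$. This kernel has three properties.

*It is positive semidefinite.* Since $\sum_jt_j=1$, each integrand in (18), multiplied by its prefactors, equals $u(\lambda)\overline{u(\zeta)}$ with
$$u(\lambda)=\prod_{j<k}(\lambda-\lambda_j)\,\exp\Big(\sum_{j\le k}t_j\big(\lambda\overline{\lambda_j}-|\lambda_j|^2/2\big)\Big).$$

*It equals $e^{\lambda\bar\zeta}$ when $\lambda$ is one of the $\lambda_j$.* By the Hermite–Genocchi formula, the $k$-th integral is the divided difference of $\exp$ at $-r_1,\dots,-r_k$. The sum in (18) is thus the Newton interpolation polynomial of $\exp$ at $-r_1,\dots,-r_N$, evaluated at $0$. It equals $1$ when some $r_j$ vanishes.

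*Its diagonal is controlled by a Poisson tail.* For $\lambda=\zeta$, the $r_j$ are nonnegative. The sum in (18) is then the probability that a pure birth process with successive rates $r_1,\dots,r_N$ makes fewer than $N$ jumps by time $1$. It is at most $\Pi_N(\min_jr_j)$, where $\Pi_N(r)=e^{-r}\sum_{k<N}r^k/k!$ is decreasing in $r$.

By the second property, $\widetilde f(\bar\zeta)=\sum_jb_jH(\lambda_j,\zeta)$ and $\|f\|_\varphi^2=\sum_{j,l}b_j\overline{b_l}H(\lambda_j,\lambda_l)$. The Cauchy–Schwarz inequality for $H$ gives $|\widetilde f(\bar\zeta)|^2\le\|f\|_\varphi^2H(\zeta,\zeta)$. With the third property, for all real $x$ and $t$,
$$|\widetilde f(x+it)|^2\le\|f\|_\varphi^2\,e^{x^2+t^2}\,\Pi_N\Big(x^2+\min_j(t+\omega_j)^2\Big).\tag{19}$$

### B. End of the Proof

Taking $x=y$ and $t=0$ in (19) proves (4). Every polynomial of degree less than $N$ is a limit of elements of $\mathcal T_N$: substitute $(e^{i\omega s}-1)/(i\omega)$ for $s$ and let $\omega\to0$. Since $\int h_k(s)\varphi(s-y)\,ds=y^k/\sqrt{k!}$, the polynomial $\sum_{k<N}y^kh_k/\sqrt{k!}$ attains equality in (4). The constant is therefore sharp.

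For (5), a termwise Gaussian integration shows that, for any real $x$,
$$f(y)=\frac1{\sqrt{2\pi}}\int\widetilde f(x+it)\,e^{(x+it-y)^2/2}\,dt .$$
For $0<\rho<1$, Chernoff's bound reads $\Pi_N(r)\le\rho^{-N}e^{-(1-\rho)r}$. Inserting it in (19),
$$|f(y)|\le\|f\|_\varphi\,\rho^{-N/2}e^{(\rho x^2+(x-y)^2)/2}\sum_{j=1}^N\int e^{-(1-\rho)(t+\omega_j)^2/2}\frac{dt}{\sqrt{2\pi}} .$$
The choice $x=y/(1+\rho)$ gives
$$|f(y)|^2\le\frac{N^2}{1-\rho}\,\rho^{-N}e^{\rho y^2/(1+\rho)}\,\|f\|_\varphi^2 .$$
Take $\rho$ equal to $\frac N{N+1}$ times the minimizer in (2) for $\nu=N$. The factor on the right is then at most $eN^2(N+1)e^{F_N(y)}\le6N^3e^{F_N(y)}$. ∎

## VII. Conclusion

For an unbalanced Gaussian mixture, the size of a sample-efficient Fourier sketch must grow with the dynamic range, even though the number of parameters is fixed. Formula (3) gives the exact exchange rate between frequencies and samples, and $\frac23\ln\kappa$ frequencies per axis is the threshold for matching the exponent of the raw data at every separation.

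These results determine exponents and leave factors $\kappa^{o(1)}$ open. The achievability theorem is local and treats two classes, and its decoder is not the gradient method of [1]. Removing the initial guess and finding the exact exponent with several heavy classes are natural next steps.
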